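# Predictive complexity and snooping curves of partial strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

The snooping curve $\alpha_x(m)$ of a binary sequence $x$ of length $n$ is the least length of a program that predicts $x$ with total loss at most $m$. We study this curve for partial programs, which have to halt only on the prefixes of $x$, and for a class of bounded mixable loss functions containing the square loss. We prove that the curve of every individual sequence is, up to explicit error terms, a convex function of $\log m$, and that the predictive complexity $KG(x)$ bounds its slope. We then determine, to leading order, all triples formed by the curve, the Kolmogorov complexity $K(x)$ and $KG(x)$. This description holds on every scale $k$ with $\log n\ll k\ll n$, where $KG$ is measured in units of $k$, program lengths in units of $k\log(n/k)$, and losses between $k$ and $n$ up to factors $(n/k)^{o(1)}$. Exactly the same convex curves arise for the logarithmic loss, for which total programs are known to produce all monotone curves.

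## 1 Introduction

In on-line prediction an algorithm reads outcomes $x_1,x_2,\dots,x_n$ one at a time. Before each outcome it announces a number $p\in[0,1]$, and on seeing the outcome $\sigma$ it pays a loss $\lambda(\sigma,p)$. The standard examples are the square loss $(\sigma-p)^2$ and the logarithmic loss. Vovk's predictive complexity $KG(x)$ [9,10] measures how hard an individual sequence $x$ is in this game: no algorithm loses less than $KG(x)$ on $x$, up to a term proportional to the length of its program. M. Vyugin and V. V'yugin [11,12] showed that for bounded losses $KG$ behaves quite unlike Kolmogorov complexity. In particular, a factor of order $\log(n/KG)$ is unavoidable in its triangle inequality.

One motivation given in [12] is the snooping problem [13], which asks how much the prediction of $x$ improves with each bit of advance information about $x$. Its answer for a given $x$ is the *snooping curve* $\alpha_x(m)$, the least length of a program that predicts $x$ with loss at most $m$. We ask which curves are possible, and what predictive complexity says about them.

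For total strategies and the logarithmic loss the first question was studied in [13] and settled by Vereshchagin and Vitányi [8]. The curve is then equivalent to Kolmogorov's structure function and takes all shapes allowed by the obvious monotonicity constraints. For instance, many bits may be useless, after which a few more remove almost all the loss.

We allow *partial* strategies, just as Kolmogorov complexity allows partial decoding methods. A program must answer on the data it actually meets, and it may diverge elsewhere. It turns out that the curves then have a rigid structure.

Theorem 1 says that every curve is approximately convex in $\log m$. Two programs for $x$, of lengths $\alpha_0,\alpha_1$ and with losses $m_0,m_1\ge\max(\alpha_0,\alpha_1)$, can be replaced by one of length about $(1-\gamma)\alpha_0+\gamma\alpha_1$ and with loss about $m_0^{1-\gamma}m_1^{\gamma}$. The two programs may be unrelated, and nothing is assumed about the origin of $x$. Thus snooping obeys a law of diminishing returns on every individual sequence.

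Theorem 2 turns predictive complexity, which is defined as a lower bound, into a guarantee for algorithms. Let $a$ be the loss of a wrong categorical prediction. Over a long range of halvings, each halving of the loss of any program costs at most about $KG(x)/a$ additional bits, until the loss is of order $KG(x)$.

The main result, Theorem 3, shows that these two laws and the counting bound on $K(x)$ form a complete list. Let $\log n\ll k\ll n$, and suppose that for $0<t<1$
$$\alpha_x(n^{1-t}k^t)\approx f(t)\,k\log\frac nk,\qquad K(x)\approx c\,k\log\frac nk,\qquad KG(x)\approx\kappa\,ak .$$
The triples $(f,c,\kappa)$ that occur in the limit are exactly those in which $f$ is convex and nondecreasing, $f(0)=0$, $f'(1)\le\kappa$ and $f(1)\le c\le\kappa$. This is a leading-order description. It covers sequences with $\log^2n\ll K(x)\ll n$, but not those of complexity linear in $n$.

Several ingredients come from earlier work. Exponential weights are taken from prediction with expert advice [5], and the switching rule of Lemma 1 goes back to Robbins [7]. The strength of partial rules on very simple infinite sequences was shown by Merkle [6]. Diagonalization against partial learners inside a class of small Littlestone dimension [4] appears in [2,3]. The block-by-block use of thresholds in Proposition 3 follows a technique of Bauwens [1]. The main new tool is Lemma 2, which joins many partial strategies into one by using their own errors as a clock.

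## 2 Predictive complexity

Let $\Xi_n=\{0,1\}^n$ and $\Xi=\bigcup_n\Xi_n$. We write $l(x)$ for the length of $x$, $x^i$ for its prefix of length $i$, and $\emptyset$ for the empty sequence. Put $\bar\sigma=1-\sigma$ and $r^+=\max(r,0)$. Logarithms are binary, $K$ is prefix Kolmogorov complexity, and $n\ge2$.

We fix a nonnegative computable, hence continuous, loss function $\lambda$ on $\{0,1\}\times[0,1]$. We assume that it is $\eta$-mixable for some $\eta>0$ and that
$$\lambda(\sigma,p)=0\iff p=\sigma,\qquad \lambda(0,1)=\lambda(1,0)=a. \tag{1}$$
These are the assumptions of [12], with the addition that only the exact prediction is free. The square loss satisfies them with $a=1$. Mixability is needed only for Proposition 1. Constants may depend on $\lambda$ and on the universal machine.

By compactness, $b=\min_p\max_\sigma\lambda(\sigma,p)$ is positive. For the same reason, for every $a'\in(0,a)$ there is $\delta>0$ such that
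$$\lambda(\bar\sigma,p)\le a'\ \Longrightarrow\ \lambda(\sigma,p)\ge\delta . \tag{2}$$

A *measure of predictive complexity* is a function $F:\Xi\to[0,\infty]$, semicomputable from above, such that $F(\emptyset)=0$ and for every $u$ some prediction $p$ satisfies
$$F(u\sigma)\ge F(u)+\lambda(\sigma,p),\qquad\sigma=0,1. \tag{3}$$

**Proposition 1** (see [12, Proposition 1]). *There is a measure of predictive complexity $KG$ such that $KG(x)\le F(x)+(\ln2/\eta)K(e)+O(1)$ for all $x$, all measures of predictive complexity $F$ and all programs $e$ semicomputing $F$ from above.*

We fix such a $KG$. By (3), it does not decrease when a sequence is extended. We need the counting bound of [11,12] with its leading constant. A proof is included in Section A.

**Proposition 2.** *Let $0<a'<a$. If $x\in\Xi_n$ and $h$ is an integer with $KG(x)<h\le a'n$, then*
$$K(x)\le\frac h{a'}\log\frac nh+O(h+\log n),$$
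*where the constant depends on $a'$.*

A *strategy* is a partial computable function $S$ from $\Xi$ to the rationals in $[0,1]$. Its complexity $K(S)$ is the least prefix complexity of a program for it. It is *defined along* $x\in\Xi_n$ if it halts on $x^0,\dots,x^{n-1}$. In that case $\mathrm{Loss}_S(x)=\sum_{i=1}^n\lambda(x_i,S(x^{i-1}))$. The *snooping curve* of $x$ is
$$\alpha_x(m)=\min\{K(S): S\text{ is defined along }x,\ \mathrm{Loss}_S(x)\le m\}.$$
In [8,13] the two axes are exchanged. The function $\alpha_x$ is nonincreasing, $\alpha_x(0)\le K(x)+O(1)$, and $\alpha_x(an)=O(1)$.

A strategy $G$ is *binary* if its values are $0$ and $1$. It *errs* at step $i$ if $G(x^{i-1})\ne x_i$. We write $\mathrm{Err}(G,x)$ for the number of its errors on $x$. When $x$ is fixed, $\mathrm{Err}(G,I)$ is the number of its errors in a set of steps $I$. By (1), $\mathrm{Loss}_G(x)=a\,\mathrm{Err}(G,x)$.

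Every strategy $S$ can be rounded. Given its prediction $p$, search for $\sigma$ with $\lambda(\bar\sigma,p)>b/2$ and output $\sigma$. The resulting binary strategy $G$ has the same domain as $S$, and
$$K(G)\le K(S)+O(1),\qquad \mathrm{Err}(G,x)\le(2/b)\,\mathrm{Loss}_S(x). \tag{4}$$

Finally, we define the weight of binary strategies. For rational $\theta\in(0,1]$ put
$$M_\theta(u)=\sum_e2^{-K(e)}(1-\theta)^{\mathrm{Err}(e,u)},$$
where $e$ ranges over the programs defined along $u$. Here an output other than $0$ or $1$ is treated as divergence, and $0^0=1$. Let $W_\theta(u,\sigma)$ be the part of this sum contributed by the programs that halt on $u$ with output $\sigma$.

Both functions are semicomputable from below, uniformly in $\theta$, and $M_\theta(\emptyset)\le1$. Moreover,
$$W_\theta(u,0)+W_\theta(u,1)\le M_\theta(u),\qquad M_\theta(u\sigma)=W_\theta(u,\sigma)+(1-\theta)W_\theta(u,\bar\sigma).$$
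Consequently
$$M_\theta(u\sigma)\le W_\theta(u,0)+W_\theta(u,1), \tag{5}$$
$$M_\theta(u\sigma)\le M_\theta(u)-\theta\,W_\theta(u,\bar\sigma). \tag{6}$$

## 3 Convexity property

**Theorem 1.** *There is a constant $C$ with the following property. Let $x\in\Xi_n$, $m_0,m_1\ge0$ and $0\le\gamma\le1$. Let $q,h$ be positive integers such that $\alpha_x(m_0)\le qh$ and $\alpha_x(m_1)\le qh$. Then*
$$\alpha_x\Big(C2^q(m_0+h)^{1-\gamma}(m_1+h)^\gamma\Big)\le(1-\gamma)\,\alpha_x(m_0)+\gamma\,\alpha_x(m_1)+C\big(h\log(q+1)+\log n\big).$$

For example, let $q$ be a large constant and let $h$ be as small as allowed. Then the factor $C2^q$ in the loss is a constant, and the error in the program length is an arbitrarily small fraction of the larger length, plus $O(\log n)$.

*Proof.* We shall cut $x$ into intervals and construct, for each interval, a simple strategy that predicts well on it. Such a strategy may be inaccurate before its interval and may diverge after it. The endpoints of the intervals are too expensive to write down, so the difficulty is to leave each strategy in time. We use two lemmas.

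For binary strategies $G$ and $H$, let $G*H$ be the strategy that begins by following $G$ and passes to the other of the two after each of its own errors. It is defined along any sequence along which both are defined.

**Lemma 1.** *If $G$ and $H$ are defined along $x^T$, then for every interval of steps $I\subseteq(0,T]$*
$$\mathrm{Err}(G*H,I)\le2\min\{\mathrm{Err}(G,I),\mathrm{Err}(H,I)\}+1 .$$

*Proof.* The errors of $G*H$ are alternately errors of $G$ and errors of $H$. □

**Lemma 2.** *Let $x\in\Xi_n$, $0=T_0\le T_1\le\dots\le T_J=n$ and $I_j=(T_{j-1},T_j]$. Let $G_1,\dots,G_J$ be binary strategies, given by a list of programs of complexity at most $K_0$, such that $G_r$ is defined along $x^{T_r}$. Suppose that integers $L\ge1$ and $d_1,\dots,d_{J-1}\ge0$ satisfy*
$$\mathrm{Err}(G_r,I_j)\le L\,2^{d_j+\dots+d_{r-1}},\qquad1\le j\le r\le J, \tag{7}$$
*where an empty sum is zero. Put $d=\sum_jd_j$. Then there is a binary strategy $G$ defined along $x$ such that*
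$$\mathrm{Err}(G,x)\le3JL,\qquad K(G)\le K_0+d+O\big(J\log(2+d/J)+\log L\big).$$

*Proof.* While $G_j$ is in use, we measure time by the weighted errors of the later strategies. For $1\le j<J$ and $I\subseteq(0,T_j]$ put
$$c_j(I)=\sum_{r=j+1}^J2^{j-r}\,2^{-(d_{j+1}+\dots+d_{r-1})}\,\mathrm{Err}(G_r,I).$$
All strategies in this sum are defined at the steps of $I$, and $c_j$ is additive in $I$. By (7),
$$c_j(I_j)\le2^{d_j}L. \tag{8}$$
For $j\ge2$ and $I\subseteq(0,T_{j-1}]$, comparison of coefficients gives
$$\mathrm{Err}(G_j,I)\le2c_{j-1}(I),\qquad\text{and, if }j<J,\qquad c_j(I)\le2^{d_j+1}c_{j-1}(I). \tag{9}$$

Define switching times $s_j$ by induction, starting with $s_0=0$. Given $s_{j-1}\le T_{j-1}$ with $j<J$, put
$$g_j=\big\lfloor c_j((s_{j-1},T_j])/L\big\rfloor .$$
Let $s_j$ be the least $s\ge s_{j-1}$ for which $c_j((s_{j-1},s])\ge g_jL$. Then
$$s_j\le T_j,\qquad c_j((s_j,T_j])<L. \tag{10}$$
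Put $s_J=n$.

The interval $(s_{j-1},T_j]$ is the union of $(s_{j-1},T_{j-1}]$, which is empty for $j=1$, and $I_j$. Apply (9) and (10) to the first part, and (7) and (8) to the second. This gives
$$\mathrm{Err}(G_j,(s_{j-1},T_j])\le3L\quad(j\le J),\qquad g_j\le3\cdot2^{d_j}\quad(j<J).$$
The strategy $G$ follows $G_j$ at the steps of $(s_{j-1},s_j]$, so it makes at most $3JL$ errors.

Given the list of programs, $L$, and the numbers $d_j$ and $g_j$, this strategy finds the switching times on-line. Suppose it has read $x^s$ and its current index is $j<J$. Then $s\le s_j\le T_j$, so it can compute $c_j((s_{j-1},s])$. If this number is at least $g_jL$, it sets $s_j=s$, increases $j$ and repeats the test. Otherwise $s<s_j\le T_j$, so $G_j(x^s)$ is defined, and $G$ outputs it. Once $j=J$, it follows $G_J$. Thus $G$ is defined along $x$, although it does not know the $T_j$.

The pair $(d_j,g_j)$ has a prefix code of length $d_j+O(\log(d_j+2))$. Summing over $j$ and using the concavity of the logarithm, we obtain the bound on $K(G)$. □

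We return to the theorem. We may assume $q\le\log n$, since otherwise a constant strategy suffices for $C$ large enough. For $\nu=0,1$ write $\alpha_\nu=\alpha_x(m_\nu)$. By (4), some binary strategy of complexity at most $\alpha_\nu+O(1)$ is defined along $x$ and makes $e_\nu\le\min(n,2m_\nu/b)$ errors. Put
$$\theta_\nu=\frac h{e_\nu+h}.$$
Since $(1-\theta_\nu)^{e_\nu}\ge\exp(-h)$, we have $M_{\theta_\nu}(x)\ge2^{-\alpha_\nu-O(h)}$.

Let $p_\nu(i)$ be the least integer $p\ge0$ with $M_{\theta_\nu}(x^i)\ge2^{-qp}$. By (6), it is nondecreasing in $i$. Also
$$q\,p_\nu(n)\le\alpha_\nu+O(h)+q, \tag{11}$$
so $p_\nu(n)=O(h)$. Divide the steps $1,\dots,n$ into maximal intervals $I_j=(T_{j-1},T_j]$, $j=1,\dots,J$, on which the pair $(p_0(i),p_1(i))$ is constant. Denote its value on $I_j$ by $(p_{0,j},p_{1,j})$. We have $J\le p_0(n)+p_1(n)+1=O(h)$.

Define a strategy $H_{\nu,r}$ as follows. On input $u$, it approximates $W_{\theta_\nu}(u,0)$ and $W_{\theta_\nu}(u,1)$ from below until it finds $\sigma$ with
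$$W_{\theta_\nu}(u,\sigma)>2^{-qp_{\nu,r}-2},$$
and it outputs this $\sigma$. For $1\le i\le T_r$ we have $M_{\theta_\nu}(x^i)\ge2^{-qp_{\nu,r}}$, so by (5) the search on $x^{i-1}$ ends. Hence $H_{\nu,r}$ is defined along $x^{T_r}$.

Let $j\le r$. By (6), at each error of $H_{\nu,r}$ the weight $M_{\theta_\nu}$ decreases by more than $\theta_\nu2^{-qp_{\nu,r}-2}$. After the first step of $I_j$, this weight is below $2^{-q(p_{\nu,j}-1)}$. Therefore
$$\mathrm{Err}(H_{\nu,r},I_j)\le1+\frac{4\cdot2^q}{\theta_\nu}\,2^{q(p_{\nu,r}-p_{\nu,j})}\le\frac{5\cdot2^q}{\theta_\nu}\,2^{q(p_{\nu,r}-p_{\nu,j})}.$$

Put $G_r=H_{0,r}*H_{1,r}$. The minimum of two numbers does not exceed their weighted geometric mean. So Lemma 1 shows that (7) holds with
$$L=\big\lceil11\cdot2^q\,\theta_0^{-(1-\gamma)}\theta_1^{-\gamma}\big\rceil,\qquad d_j=\big\lceil(1-\gamma)q(p_{0,j+1}-p_{0,j})+\gamma q(p_{1,j+1}-p_{1,j})\big\rceil .$$
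By (11),
$$d\le(1-\gamma)\alpha_0+\gamma\alpha_1+O(h+q).$$
In particular $d=O(qh)$. Since $J\log(2+d/J)$ increases in both $J$ and $d$, it is $O(h\log(q+1))$. Also $\log L=O(\log n)$.

The list $G_1,\dots,G_J$ is determined by $q,h,e_0,e_1$ and the two monotone sequences $p_{\nu,j}$. Writing their increments in unary, we get $K_0=O(h+\log n)$. Lemma 2 now yields a strategy of the required complexity. Its loss is at most
$$3aJL=O\big(2^q(e_0+h)^{1-\gamma}(e_1+h)^\gamma\big),$$
and $e_\nu\le2m_\nu/b$. □

The next theorem bounds the slope of the curve by predictive complexity.

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $C$ such that for all $x\in\Xi_n$, $m\ge0$, $h\ge\max(KG(x),1)$ and all integers $s\ge1$*
$$\alpha_x\big(C(2^{-s}m+h)\big)\le\alpha_x(m)+(1+\varepsilon)\frac{sh}a+C\big(h\log(s+1)+\log n\big).$$

*Proof.* By (4), there is a binary strategy $G_0$ defined along $x$ that has complexity at most $\alpha_x(m)+O(1)$ and makes $e\le\min(n,2m/b)$ errors. We construct a strategy with $O(2^{-s}e+h)$ errors. Since $e\le n$, we may assume $s\le\lceil\log n\rceil$.

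Fix a rational $a'$ with $a/(1+\varepsilon)<a'<a$, and take $\delta$ from (2). Put $J=\lfloor h/a'\rfloor+1$ and $T_0=0$. For $1\le r\le J$ let $T_r$ be the largest $i\le n$ with $KG(x^i)<ra'$, and let $I_r=(T_{r-1},T_r]$. Then $T_J=n$.

On input $u$, the strategy $H_r$ approximates $KG$ from above until it finds $\sigma$ with $KG(u\sigma)<ra'$, and it outputs $\sigma$. It is defined along $x^{T_r}$.

Suppose that $H_r$ errs at a step $i\in I_r$ which is not the first step of $I_r$. Then
$$KG(x^{i-1})\ge(r-1)a',\qquad KG(x^{i-1}\bar x_i)<ra'.$$
The prediction $p$ given by (3) at $x^{i-1}$ therefore has $\lambda(\bar x_i,p)<a'$. By (2) and (3), $KG(x^i)\ge KG(x^{i-1})+\delta$. After the first step of $I_r$, the total increase of $KG$ on $I_r$ is less than $a'$. Hence $\mathrm{Err}(H_r,I_r)\le1+a'/\delta$.

Put $G_r=H_r*G_0$ and $e_j=\mathrm{Err}(G_0,I_j)$. By Lemma 1,
$$\mathrm{Err}(G_r,I_r)\le3+2a'/\delta,\qquad\mathrm{Err}(G_r,I_j)\le2e_j+1\quad(j<r).$$
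So (7) holds with
$$L=\lceil3+2a'/\delta+2^{-s}e/J\rceil,\qquad d_j=\lceil\log(1+2e_j/L)\rceil .$$
By concavity,
$$d\le J+J\log\Big(1+\frac{2e}{JL}\Big)\le J(s+3)\le\frac{sh}{a'}+O(h+\log n).$$
The list $G_1,\dots,G_J$ has complexity at most $K(G_0)+O(\log(J+1))$, and $\log L=O(\log n)$. Lemma 2 gives a strategy of the required complexity with at most $3JL=O(2^{-s}e+h)$ errors. □

Both proofs apply unchanged when all strategies receive a sequence of signals $y$ on-line, as in [12]. The slope is then bounded in terms of the conditional complexity $KG(x|y)$.

## 4 Shapes of snooping curves

We now describe the relations between $\alpha_x$, $K(x)$ and $KG(x)$ in the limit. Fix positive integers $k=k(n)$ with $k/\log n\to\infty$ and $k/n\to0$. Put
$$N=\log(n/k),\qquad m(t)=n^{1-t}k^t=k\,2^{(1-t)N}.$$
Consider a family of sequences $x\in\Xi_n$, one for each $n$ in an infinite set. We say that it has the *profile* $(f,c,\kappa)$, where $0\le c<\infty$ and $0\le\kappa\le\infty$, if
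$$\frac{\alpha_x(m(t))}{kN}\to f(t)\quad(0<t<1),\qquad\frac{K(x)}{kN}\to c,\qquad\frac{KG(x)}{ak}\to\kappa .$$
By Helly's selection theorem, every family with $K(x)=O(kN)$ has a subfamily with a profile. If $K(x)/\log^2n\to\infty$ and $K(x)/n\to0$, then $k$ can be chosen so that $c=1$.

**Theorem 3.** *Let $k/\log n\to\infty$ and $k/n\to0$. A triple $(f,c,\kappa)$ with $c<\infty$ is a profile if and only if $f$ extends to a continuous, convex, nondecreasing function on $[0,1]$ such that*
$$f(0)=0,\qquad f'(1)\le\kappa,\qquad f(1)\le c\le\kappa. \tag{12}$$
*Here $f'(1)$ is the left derivative, which may be infinite. Every such triple is the profile of a family defined for all sufficiently large $n$.*

The sequences are built from blocks. A block costs at most $a$ in predictive complexity. Its contributions to the curve and to Kolmogorov complexity are set by two separate parameters.

**Proposition 3.** *Let $B,P\ge1$ and $0\le D_j\le E_j\le P$, $j=1,\dots,B$, be integers, and let $z$ be the list of these numbers. Put*
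$$R=(2P+1)2^P,\qquad E=\sum_jE_j,\qquad A(s)=\sum_j(D_j-s)^+ .$$
*There is a sequence $y$ of length $2RB$ with the following properties.*

*(i) $K(y)\le E+K(z)+O(B\log(P+1))$, and $K(x)\ge E$ for every extension $x$ of $y$.*

*(ii) For every integer $s\ge1$ and every binary strategy $G$ defined along $y$,*
$$K(G)\ge A(s)-2^{1-s}\,\mathrm{Err}(G,y).$$

*(iii) For every integer $s\ge1$ there is a binary strategy $G$ defined along $y$ with*
$$\mathrm{Err}(G,y)\le B2^s,\qquad K(G)\le A(s)+K(z)+O(B\log(P+1)+\log s).$$

*(iv) $KG(y)\le aB+O(K(z)+1)$.*

*Proof.* Let $Q_0(u)$ be the sum of $2^{-K(w)}$ over all extensions $w$ of $u$, including $u$ itself. For $1\le s\le P$ put $Q_s=M_{2^{-s}}$. These functions are at most $1$, are semicomputable from below, and do not increase under extension. For $0\le j\le B$ define thresholds
$$\tau_{0,j}=2^{-\sum_{i\le j}E_i},\qquad\tau_{s,j}=2^{-\sum_{i\le j}(D_i-s)^+}\quad(1\le s\le P).$$
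Call a sequence $v$ of length $2Rj$ *good* if $Q_s(v)\le\tau_{s,j}$ for all $s=0,\dots,P$. The empty sequence is good.

*Procedure BLOCK$(v)$.* The input is any sequence $v$ of length $2R(j-1)$, where $1\le j\le B$. Put $u_1=v$. In round $i$ the procedure announces the *candidate*
$$v_i=u_i\,01\,0\dots0$$
of length $2Rj$. If $i=R$, it stops. Otherwise it waits until it discovers that $Q_s(v_i)>\tau_{s,j}$ for some $s\in\{0,\dots,P\}$. This may never happen. If it does, we say that $v_i$ is *rejected with type $s$*, and round $i+1$ begins with the following $u_{i+1}$.

- If $s=0$, then $u_{i+1}=u_i00$.
- If $s\ge1$, the procedure finds $\sigma$ with $W_{2^{-s}}(u_i,\bar\sigma)>\tau_{s,j}/2$ and puts $u_{i+1}=u_i\sigma0$. Such a $\sigma$ exists by (5), since $Q_s(u_i0)>\tau_{s,j}$.

*End of the procedure.*

**Lemma 3.** *If $v$ is good, then BLOCK$(v)$ makes fewer than $2^{E_j}$ rejections of type $0$, and fewer than $2^{D_j+1}$ of each positive type. Its last candidate is good.*

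*Proof.* The candidates are distinct extensions of $v$ of equal length, so their $Q_0$-values sum to at most $Q_0(v)\le\tau_{0,j-1}$. A candidate rejected with type $0$ has value above $2^{-E_j}\tau_{0,j-1}$. This gives the first bound.

Let $s\ge1$. If $D_j\le s$, then $Q_s(v_i)\le Q_s(v)\le\tau_{s,j}$, so type $s$ never occurs. If $D_j>s$, then by (6) a rejection of type $s$ in round $i$ gives
$$Q_s(u_i)-Q_s(u_{i+1})>2^{-s-1}\tau_{s,j}=2^{-D_j-1}\tau_{s,j-1}.$$
The numbers $Q_s(u_i)$ are nonnegative and nonincreasing, and $Q_s(u_1)\le\tau_{s,j-1}$. This gives the second bound.

Altogether there are at most $(2P+1)2^{E_j}-2\le R-2$ rejections. Round $R$ is therefore not reached. The last candidate is tested forever and never rejected, so it is good. □

Start from $\emptyset$ and pass to the last candidate $B$ times. We obtain a good sequence $y$ of length $2RB$.

(i) If $x$ extends $y$, then $2^{-K(x)}\le Q_0(y)\le2^{-E}$. Given $z$, we can compute $y$ from the number of the last round in each block. By Lemma 3, this number takes $E_j+O(\log(P+1))$ bits in block $j$.

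(ii) For $s>P$ we have $A(s)=0$, and there is nothing to prove. For $s\le P$,
$$2^{-K(G)}(1-2^{-s})^{\mathrm{Err}(G,y)}\le Q_s(y)\le2^{-A(s)}.$$
It remains to use $1-\theta\ge2^{-2\theta}$ for $0\le\theta\le1/2$.

(iii) Let $\rho_j<P2^{D_j+1}$ be the number of rejections of positive type in block $j$ of $y$. The strategy is given $z$, $s$ and the numbers $\lfloor\rho_j/2^s\rfloor$. The $j$th of these takes $(D_j-s)^++O(\log(P+1))$ bits.

In block $j$ the strategy simulates BLOCK on the first $j-1$ blocks of its input. As long as it has seen fewer than $2^s\lfloor\rho_j/2^s\rfloor$ rejections of positive type, the current round must end in a rejection. The strategy waits for it and predicts the two bits of that round correctly. Afterwards it predicts $0$ to the end of the block.

Fewer than $2^s$ rejections of positive type remain at that point. Each of them puts at most one $1$ into the block, and the last round puts one more. So there are at most $2^s$ errors per block.

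(iv) Let $Y$ be the set of all sequences obtained from $\emptyset$ by passing $B$ times to *any* candidate, rejected or not. This set contains $y$ and is enumerable given $z$.

There is a binary prediction rule, not necessarily computable from $z$, that makes at most $B$ errors on every element of $Y$. In the block following $v$, it predicts according to the last candidate of BLOCK$(v)$. An earlier candidate $v_i$ first differs from the last one in the $i$th pair of bits of the block. After one error the rule therefore knows $i$, and hence the rest of the block.

We express this by Littlestone's recursion [4]. For $l(u)\ge2RB$ put $r(u)=0$ if $u\in Y$, and $r(u)=-\infty$ otherwise. For shorter $u$ put
$$r(u)=\min_\sigma\max\{r(u\sigma),\,r(u\bar\sigma)+1\}.$$
When $u$ has extensions in $Y$, $r(u)$ is the least number of further errors that a rule can guarantee on them. Hence $r(u)\le r(\emptyset)\le B$. The recursion is monotone in $Y$, so $r$ is semicomputable from below given $z$.

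Put $F(\emptyset)=0$ and $F(u)=a(B-r(u))$ for $u\ne\emptyset$. By (1), inequality (3) holds with $p$ equal to the minimizing $\sigma$, and it is trivial for $l(u)\ge2RB$. Thus $F$ is a measure of predictive complexity with $F(y)=aB$, and Proposition 1 gives (iv). □

*Proof of Theorem 3. Necessity.* Clearly $f$ is nondecreasing and $0\le f\le c$. Put $f(0)=0$ and $f(1)=\lim_{t\uparrow1}f(t)$.

Let $0\le t_0<t<t_1<1$. Apply Theorem 1 with
$$q=\lceil\sqrt N\rceil,\qquad h=\lceil(c+1)k\sqrt N\rceil,\qquad m_\nu=m(t_\nu),$$
except that $m_0=an$ if $t_0=0$. Its hypothesis holds for large $n$. The error in the program length is $o(kN)$, and the bound on the loss is $m((1-\gamma)t_0+\gamma t_1)\,2^{o(N)}$. Hence
$$f(t)\le(1-\gamma)f(t_0)+\gamma f(t_1)\qquad\text{whenever }t<(1-\gamma)t_0+\gamma t_1 .$$
Let $\gamma$ decrease to $(t-t_0)/(t_1-t_0)$. We see that $f$ is convex on $[0,1)$. As it is also nondecreasing, it is continuous and convex on $[0,1]$.

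The remaining inequalities are trivial if $\kappa=\infty$. Let $\kappa<\infty$, $\varepsilon>0$ and $0<t_0<t_1<1$. Apply Theorem 2 with
$$h=\lceil(\kappa+\varepsilon)ak\rceil,\qquad m=m(t_0),\qquad s=\lceil(t_1-t_0+\varepsilon)N\rceil .$$
For large $n$ the resulting loss is at most $m(t_1)$. Therefore
$$f(t_1)-f(t_0)\le(1+\varepsilon)(\kappa+\varepsilon)(t_1-t_0+\varepsilon).$$
Letting $\varepsilon\to0$ gives $f'(1)\le\kappa$. Proposition 2, with the same $h$, gives $c\le(\kappa+\varepsilon)a/a'$ for every $a'\in(0,a)$. So $c\le\kappa$.

*Sufficiency.* If $\kappa=0$, take $x=0^n$. Otherwise, for large $n$ put
$$B=\lfloor k\min(\kappa,\sqrt N)\rfloor,\qquad P=\lfloor N-2\log N\rfloor .$$
Then $B/k\to\kappa$, $B\log N=o(kN)$ and $2RB=O(n/\sqrt N)$.

On $(0,1)$ let $f'$ denote the right derivative. For $1\le j\le B$ let $\varphi_j$ be the length of the set $\{t\in(0,1):f'(t)\ge j/k\}$. By convexity this set is empty or is an interval ending at $1$. Since $f'\le\kappa$, dominated convergence gives, for $0\le t\le1$,
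$$\frac1k\sum_{j=1}^B(t-1+\varphi_j)^+=\int_0^t\frac{\min(B,\lfloor kf'(u)\rfloor)}k\,du\ \longrightarrow\ f(t). \tag{13}$$
The integral never exceeds $f(t)$, so $\sum_j\varphi_j\le\min(B,ck)$. We can therefore choose $\psi\in[0,1]$ such that
$$\sum_j\max(\varphi_j,\psi)=\min(B,ck).$$
Because $c\le\kappa$, this sum is $ck+o(k)$.

Apply Proposition 3 with $D_j=\lfloor\varphi_jP\rfloor$ and $E_j=\lfloor\max(\varphi_j,\psi)P\rfloor$. By (13) and the choice of $\psi$,
$$E=ckN+o(kN),\qquad A(\lceil(1-t)N\rceil)=f(t)kN+o(kN). \tag{14}$$
Both sequences $D_j$ and $E_j$ are nonincreasing, and there are $\binom{B+P}P$ such sequences. Hence
$$K(z)=O\big(N\log(2+B/N)+\log n\big).$$
This is always $o(kN)$. If $\kappa<\infty$, it is $o(k)$, because $B=O(k)$ and $N\le\log n=o(k)$.

Next we adjust the predictive complexity. By (3), every sequence has a one-bit extension on which $KG$ is larger by at least $b$. Append such bits to $y$ for as long as $KG$ is below $aB$. Let $w$ be the appended sequence. It may be empty, and $l(w)=O(B)$. Let $x=yw0\dots0$ have length $n$. We claim that
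$$aB\le KG(x)\le aB+O(K(z)+\log n). \tag{15}$$
The lower bound is immediate. For the upper bound, consider the function that equals $KG(u)$ when $l(u)\le i$, and otherwise equals $KG(u^i)$ plus $a$ times the number of ones in $u$ after position $i$. It is a measure of predictive complexity. Apply Proposition 1 to it. If $w$ is empty, take $i=l(y)$ and use (iv). Otherwise take $i=l(yw)-1$, for which $KG(x^i)<aB$.

By (15), $KG(x)/(ak)\to\kappa$, whether $\kappa$ is finite or infinite. By (i) and (14), $K(x)/(kN)\to c$, since $w$ and $n$ take only $O(B+\log n)$ further bits.

Finally, fix $t\in(0,1)$ and put $s=\lceil(1-t)N\rceil$. By (4), a strategy with loss at most $m(t)$ on $x$ yields a binary strategy with $O(k2^s)$ errors on $y$. So (ii) and (14) give
$$\alpha_x(m(t))\ge f(t)kN-o(kN).$$
For the opposite inequality take $t'\in(t,1)$ and $s'=\lceil(1-t')N\rceil$. Use the strategy from (iii) for $s'$ along $y$, and predict $0$ afterwards. Its loss on $x$ is at most $a(B2^{s'}+l(w))$, which is below $m(t)$ for large $n$. Hence
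$$\alpha_x(m(t))\le f(t')kN+o(kN).$$
Letting $t'$ decrease to $t$ completes the proof. □

The limit curve does not depend on the loss function. This allows a direct comparison with the total strategies of [8,13].

**Corollary 1.** *Suppose that a family has the profile $(f,c,\kappa)$. Then $f$ is also the limit of its normalized snooping curves for every other loss function admitted in Section 2, and for the logarithmic loss. For the logarithmic loss and partial strategies, the possible limit pairs $(f,c)$ with $c<\infty$ are exactly those in which $f$ extends to a continuous, convex, nondecreasing function on $[0,1]$ with $f(0)=0$ and $f(1)\le c$.*

*Proof.* By (4), strategies can be converted between admitted loss functions at the cost of a constant factor in the loss and $O(1)$ bits.

For the logarithmic loss, rounding to the likelier outcome gives a binary strategy whose number of errors is at most the loss. Conversely, let a binary strategy make at most $e$ errors, where $k\le e\le n/2$. Assign probability $1-e/n$ to its guess. This costs $O(\log n)$ bits and gives logarithmic loss at most $e(\log(n/e)+2)\le e(N+2)$.

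All these factors are $2^{o(N)}$ and $f$ is continuous, so the first claim follows. For the second, necessity follows by passing to a subfamily that has a profile. Sufficiency follows from Theorem 3 with $\kappa=\infty$. □

The end value $f(1)$ has a meaning of its own. It is the normalized value of the two-part expression that Vovk and Gammerman [9] proposed as an approximation to predictive complexity.

**Corollary 2.** *For a family with a profile $(f,c,\kappa)$ in which $\kappa<\infty$,*
$$\min_S\Big(\mathrm{Loss}_S(x)+\frac{\ln2}\eta K(S)\Big)=\frac{\ln2}\eta\,f(1)\,kN+o(kN),$$
*where $S$ ranges over the strategies defined along $x$.*

*Proof.* Fix $t\in(0,1)$. Theorem 2, with $m=m(t)$ and $s=\lceil(1-t)N\rceil$, gives a strategy with loss $O(k)$ and complexity at most $(f(t)+O(1-t)+o(1))kN$. In particular the minimum is $O(kN)$. So any strategy close to the minimum has loss below $m(t)$, and hence complexity at least $(f(t)-o(1))kN$. Now let $t\to1$. □

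By Theorem 3, for given $c\le\kappa<\infty$ the value $f(1)$ can be any number in $[0,c]$. Thus the factor $\log(n/k)$ found in [12] can also separate predictive complexity from the best sum of loss and program length.

## A Proof of Proposition 2

Take $\delta$ from (2). For each $u$ fix a prediction $p(u)$ satisfying (3) for $KG$. Call $u$ *sure* if $\lambda(\sigma,p(u))<\delta$ for some $\sigma$, and fix one such $\sigma$ as the *expected* outcome at $u$. By (2), the unexpected outcome at a sure $u$ increases $KG$ by more than $a'$. At any other $u$, both outcomes increase $KG$ by at least $\delta$.

A sequence $x\in\Xi_n$ with $KG(x)<h$ is therefore determined by two pieces of data. The first is the set of at most $h/a'$ steps at which it takes the unexpected outcome at a sure prefix. The second is the list of its at most $h/\delta$ outcomes at the other prefixes. The number of such $x$ is at most
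$$2^{h/\delta+1}\sum_{i\le h/a'}\binom ni\le2^{h/\delta+1}\Big(\frac{3na'}h\Big)^{h/a'} .$$
Their set is enumerable given $n$ and $h$. So $x$ can be described by $n$, $h$ and its number in the enumeration. □
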